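# Information theory for exactly closed reduced models: the price of detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variables chosen to be predictive do not usually obey a Markovian equation of their own. We ask how much predictive information must be given up for the reduced model to close exactly, and answer this for a Brownian particle in an arbitrary smooth potential on an interval. An unconstrained encoder with $N$ states loses information of order $N^{-2}$. A reduced model can be exact as a surrogate that forecasts the full system, or as a consistent description of the encoded one. Either requirement alone leaves the exponent unchanged. Both together amount to detailed balance in latent space, and the optimal loss is then $N^{-4/3+o(1)}$. The lower bound holds for every reversible network of latent states, and birth–death chains attain the exponent. Exact models that do better must be irreversible, although the system they describe is in equilibrium.

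## I. Introduction

A molecule moving along a reaction coordinate is commonly replaced by a kinetic scheme, that is, a list of states with rates between them. One wants the states to say much about the molecule's future, and the rate equations to be correct. The obvious choice, a partition into cells, meets the first demand but not the second, because a particle that has just crossed a cell boundary is likely to cross back.

Schmitt et al. [1] formalize the first demand with the information bottleneck [2], and show that their objective lets one choose latent variables before looking for their dynamics. They find that the resulting variables are non-Markovian, even for a particle in a double well. They also draw two diagrams that an ideal reduced model would make commute (Ref. [1], Sec. S2). A constant encoder closes both. This raises the question of how informative an encoder can be when the diagrams commute exactly.

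Exact commutation is known in probability as intertwining [3,4], and it motivates soft state assignments in molecular kinetics [5]. Kurtz and Swanson [6] intertwine general Markov processes with finite chains by damping eigenvectors until all probabilities are positive. Avena et al. [7] observe that exact solutions on graphs tend to overlap strongly, and ask for an uncertainty principle that limits their localization. The classical example with a rate is the Moran model sampled from a Wright–Fisher diffusion [8], whose loss is of order $1/N$. State counts for exact reversible relaxation models are also studied in Ref. [9]. We know of no earlier rate for a general potential, and of no lower bound on the loss beyond that of quantization.

This work has three aims:

(i) to state exact closure as a constraint on compression (Sec. II);

(ii) to find the optimal exponent of the loss with neither, one, or both diagrams closed (Sec. III);

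(iii) to identify the mechanism that separates these cases (Sec. IV).

Complete proofs are given in the appendices.

## II. Closure as a constraint on compression

### A. Latent variables for a Brownian particle

Consider
$$dX_t=-V'(X_t)\,dt+\sqrt2\,dW_t$$
on $[0,\pi]$ with reflecting walls, where $V$ is any smooth function. Other box sizes and noise strengths reduce to this by rescaling. The particle is in its steady state $\rho\propto e^{-V}$. Its generator is $L=\partial_x^2-V'\partial_x$, and $P_t=e^{tL}$. We write $L\phi_k=-\lambda_k\phi_k$, with $0=\lambda_0<\lambda_1<\cdots$ and $\phi_k$ orthonormal in $L^2(\rho)$.

An encoder $p(h|x)$ draws a latent state $H$ from $X_0$. Fix a horizon $\tau>0$. As in Ref. [1], the encoder is judged by the predictive information it loses,
$$D=I(X_0;X_\tau)-I(H;X_\tau).\tag{1}$$

Let $w_h=\Pr(H=h)>0$ and $r_h(x)=p(h|x)/w_h$, so that the Bayes decoder of $h$ has density $r_h\rho$. Decoding and encoding act on observables through
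$$Tf(h)=\int f\,r_h\,\rho\,dx,\qquad T^*g(x)=\sum_h p(h|x)\,g(h).$$
These operators are adjoint to each other between $L^2(\rho)$ and $L^2(w)$.

### B. Two ways for a reduced model to be exact

A reduced model is an encoder together with a rate matrix $Q$ that has $w$ as a stationary law. The two diagrams become the following conditions, required for all $t\ge0$:
$$e^{tQ}\,T=T\,P_t,\tag{S}$$
$$T^*e^{tQ}=P_t\,T^*.\tag{C}$$
Under (S) the model is an exact *surrogate*: evolving the latent state and then decoding gives the true law of $X_t$ given $H$. Under (C) it is *consistent*: encoding and evolving can be done in either order.

#### 1. Closure requires noisy encoders

Condition (S) is equivalent to
$$\sum_{h'}Q(h,h')\,r_{h'}=Lr_h,\qquad\text{abbreviated }Qr=Lr.\tag{2}$$
The $r_h$ then span a finite-dimensional space invariant under $P_t$, so each is a finite combination of eigenfunctions. In particular $p(h|x)$ is continuous in $x$, and no nontrivial hard partition is closed.

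When (2) holds with positive $r_h$, the latent state can be run alongside the particle so that it is exactly the Markov chain $Q$ (Ref. [6], Theorem 2.10).

#### 2. Closing both diagrams amounts to detailed balance

Taking adjoints shows that (C) holds for $Q$ if and only if (S) holds for its time reversal $Q^*$. The two conditions therefore admit the same encoders.

If both hold for a single $Q$, then (S) also holds for $(Q+Q^*)/2$, which is a rate matrix obeying detailed balance. Conversely, if $Q=Q^*$, each condition implies the other. An encoder thus admits a model closing both diagrams precisely when it satisfies (2) for some reversible $Q$.

## III. The optimal loss in terms of the number of states

### A. General results

Let $D_N^{\rm free}$ be the infimum of (1) over encoders with at most $N$ states. Let $D_N^{\rm one}$ be the infimum over such models satisfying one of (S) and (C), and $D_N^{\rm both}$ the infimum over those satisfying both. Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ or on the model.

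**Theorem** – *For every smooth $V$, every $\tau>0$ and every $\epsilon>0$,*
$$c\,N^{-2}\le D_N^{\rm free}\le C\,N^{-2},\tag{3}$$
$$c\,N^{-2}\le D_N^{\rm one}\le C_\epsilon\,N^{-2+\epsilon},\tag{4}$$
$$c\,N^{-4/3}\le D_N^{\rm both}\le C_\epsilon\,N^{-4/3+\epsilon}.\tag{5}$$
*The upper bound in (5) is attained by birth–death chains.*

The lower bound in (5) places no restriction on the latent graph, the size of the rates, or the shape of the decoders.

**Proof** – We list the steps here and prove them in the appendices. Appendix A shows that $D$ is comparable to
$$\delta^2=\mathbb E\,\mathrm{Var}(\phi_1(X_0)\mid H)=1-\|T\phi_1\|^2 .$$
This gives (3), and hence the lower bound in (4).

For the lower bound in (5), place each latent state at the mean of its decoder in the natural scale of the diffusion. Let $d$ be the signed length of an edge $e$, and $c_e$ its equilibrium flux. Appendix B proves
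$$\frac cN\le\sum_e c_e|d|^3\le C\delta^{3/2}\tag{6}$$
whenever $\delta$ is below a fixed constant. The left inequality says that $N$ states cannot span the box with shorter jumps. The right one comes from an exact identity for the distribution functions of the decoders.

For the upper bounds, Appendix C builds a birth–death chain with prescribed low eigenvalues, together with signed decoders that are sharply localized. Appendix D makes these decoders positive without disturbing (2), which proves the upper bound in (5). Appendix E attaches a clock to the chain and proves the upper bound in (4). ∎

### B. Free diffusion: an example

Take $V=0$, and let $H$ count the successes in $N-1$ trials with success probability $\sin^2(x/2)$. This encoder closes both diagrams with the Moran chain, whose rates are
$$Q(h,h+1)=(N-1-h)(h+\tfrac12),\qquad Q(h,h-1)=h(N-h-\tfrac12).$$
It has $\delta^2=1/N$, so the classical construction is not optimal even in its own setting. The numbers of states needed to reach a loss $D$ compare as follows.

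| Reduced model | States needed |
|---|---|
| No closure | $D^{-1/2}$ |
| One diagram closed | $D^{-1/2-o(1)}$ |
| Both diagrams closed, optimal | $D^{-3/4-o(1)}$ |
| Both diagrams closed, Moran | $D^{-1}$ |

## IV. Characterizing closed latent variables

This section gives the intuition behind the exponents. The proofs do not rely on it.

### A. Detailed balance makes the latent space dispersive

For $V=0$, Eq. (2) reads $\partial_x^2r=Qr$. If $Q$ is reversible, this is the wave equation of a network of masses and springs, with $x$ in the role of time. An informative encoder is a narrow nonnegative pulse that crosses the network.

On a lattice of spacing $1/N$, a wave of wavenumber $k$ acquires a phase error of order $k^3/N^2$ during the crossing. A pulse of width $\delta$ therefore survives without negative ripples only if $\delta^3\gtrsim N^{-2}$, which is Eq. (5). The theorem shows that side branches, long jumps and heavy-tailed decoders cannot cancel this dispersion.

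### B. Clocks remove the dispersion

Exponential waiting times contribute to the dispersion. A latent state that passes through a one-way cycle of internal stages waits for a more regular time, and the remaining error can be cancelled to any order by tuning the jumps. The cycle carries a steady probability current that has no counterpart in the physical system. By the theorem, any family of closed models with $D=o(N^{-4/3})$ must eventually carry such a current.

## V. Conclusion

For a one-dimensional equilibrium diffusion, a reduced model can be an exact surrogate, or exactly consistent, at almost no cost in predictive information. Being both changes the exponent from $2$ to $4/3$, whatever the potential. Once exactness is required, the admissible latent dynamics determines how good the latent variables can be.

We have not determined whether the factors $N^\epsilon$ can be removed. The proofs use both one-dimensionality and the walls, so the exponents on a circle and in higher dimensions remain open.

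## Appendix A: The loss is set by the slowest eigenfunction

Put $z_k=\sqrt{\lambda_k}$ and $u_k=\phi_k\sqrt\rho$, with $u_k(0)>0$. The $u_k$ are the orthonormal eigenfunctions of a Schrödinger operator with smooth potential and Robin boundary conditions. We use the standard facts (Ref. [10], Ch. 1) that $u_k$ has exactly $k$ zeros, all interior and simple, and that for $k\ge1$
$$z_k=k+O(1/k),\qquad u_k(x)=\sqrt{2/\pi}\,\cos kx+O(1/k)\quad\text{uniformly in }x.\tag{A1}$$
Integrating $(\rho\phi_k')'=-\lambda_k\rho\phi_k$ from either wall gives
$$|\phi_k'|\le C\lambda_k\,x(\pi-x),\qquad -\phi_1'\ge c\,x(\pi-x).\tag{A2}$$

**Lemma 1** – *Every encoder satisfies $c\delta^2\le D\le C\delta^2$.*

**Proof** – The transition density relative to $\rho$ is $p_\tau(x,\cdot)=\sum_ke^{-\lambda_k\tau}\phi_k(x)\phi_k$. It lies between two positive constants, and so do its mixtures. For such densities, relative entropy is comparable to squared $L^2(\rho)$ distance. Hence
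$$D=\mathbb E\,D_{\rm KL}\big(p_\tau(X_0,\cdot)\,\big\|\,\mathbb E[p_\tau(X_0,\cdot)\mid H]\big)\asymp\sum_{k\ge1}e^{-2\lambda_k\tau}\,\mathbb E\,\mathrm{Var}(\phi_k\mid H).$$
By (A2), $\phi_k$ is a $C\lambda_k$-Lipschitz function of $\phi_1$. The sum is therefore comparable to its first term. ∎

A partition into $N$ equal cells has $\delta\le C/N$. Conversely, $\phi_1(X_0)$ has a bounded density on the event that $X_0$ lies in the middle third of the box. With probability at least $c$, it is therefore farther than $c/N$ from all $N$ values of $T\phi_1$. This proves (3).

## Appendix B: The lower bound under detailed balance

### 1. Notation

Let $Q$ be reversible and satisfy (2). Use the natural scale $y=\int_0^x dx'/\rho(x')\in[0,\ell]$, and let $Y$ be the value of $y$ at $X_0$. The steady density becomes $\varpi=\rho^2$, the generator becomes $\varpi^{-1}\partial_y^2$, and the decoder of $h$ has density $\nu_h=\varpi r_h$.

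Equation (2) reads $Q\nu=\partial_y^2r$, with $\partial_yr=0$ at the walls. Write $r^-=r(0)$ and $r^+=r(\ell)$. Integration by parts gives, for any test function $f$,
$$\int f\,(Q\nu)\,dy=\int f''r\,dy+f'(0)\,r^--f'(\ell)\,r^+.\tag{B1}$$

Angle brackets denote the $w$-average over $h$, so $\langle r(y)\rangle=1$ for all $y$. An edge $e$ is an unordered pair $\{h,h'\}$, with $c_e=w_hQ(h,h')$. We label its ends $0$ and $1$ and write $\Delta f=f_1-f_0$. Detailed balance gives
$$\sum_ec_e\,\Delta f\,\Delta g=-\langle f\,Qg\rangle.\tag{B2}$$

Let $m_h$, $v_h$ and $\kappa_h$ be the mean, variance and third central moment of $\nu_h$. For an edge, set
$$d=\Delta m,\qquad R^2=v_0+v_1+d^2 .$$
By (B1), $Qm=r^--r^+$.

### 2. Decoders are also narrow at the walls

**Lemma 2** – $\langle r^-\,Ty^2\rangle+\langle r^+\,T(\ell-y)^2\rangle+\langle v\rangle\le C\delta^2$.

**Proof** – By (S) and (C), $T^*T$ commutes with $P_t$, whose spectrum is simple. Thus $T^*T\phi_k=\sigma_k\phi_k$, with $1-\sigma_1=\delta^2$. Evaluating at the left wall gives
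$$\big\langle r^-\,T\big(1-\phi_k/\phi_k(0)\big)\big\rangle=1-\sigma_k .$$
By (A2), $1-\phi_1/\phi_1(0)\ge cy^2$. This bounds the first term of the lemma, and the second is symmetric.

Also $|1-\phi_k/\phi_k(0)|\le C\lambda_ky^2$, so $1-\sigma_k\le C\lambda_k\delta^2$. Expanding $y=\sum_k y_k\phi_k$, we find
$$\langle v\rangle=\sum_k(1-\sigma_k)y_k^2\le C\delta^2\sum_k\lambda_ky_k^2 .$$
The last sum is the Dirichlet energy of $y$, which equals $\ell$. ∎

### 3. Wide decoders carry little of the flux

**Lemma 3** – $\sum_ec_e\,d^2R^2\le C\delta^2$.

The first step of the proof is a relative of the sign property of the fourth-order (Burnett) coefficient in periodic media [11].

**Proof** – Let $f_h(y)=(y-m_h)^4-6v_h(y-m_h)^2+4\kappa_h(y-m_h)$. Expanding the moments shows that, on each edge,
$$\int f_0(\nu_1-\nu_0)+\int f_1(\nu_0-\nu_1)=2d^4+6(\Delta v)^2 .$$
Sum with weights $c_e$ and apply (B1) to each $f_h$:
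$$\sum_ec_e\big[2d^4+6(\Delta v)^2\big]=\Big\langle\int f''r\,dy+f'(0)r^--f'(\ell)r^+\Big\rangle\le C\delta^2 .\tag{B3}$$
The inequality follows from Lemma 2, because $\int f''r\,dy\le Cv$ and $|f'(0)|\le C\,Ty^3\le C\,Ty^2$, with the symmetric bound at $\ell$.

Next let $\Gamma_h=\sum_{h'}Q(h,h')(m_{h'}-m_h)^2$, so that $Q(m^2)=\Gamma+2m\,Qm$. Equation (B1) with $f=y^2$ gives
$$\Gamma+Qv=2\int r\,dy-2m\,r^--2(\ell-m)\,r^+\le C .$$
Multiply by $v$, average, and use (B2):
$$\sum_ec_e\,d^2(v_0+v_1)\le C\langle v\rangle+\sum_ec_e(\Delta v)^2 .$$
Lemma 2 and (B3) finish the proof. ∎

### 4. An exact identity measures dispersion

Let $F_h$ be the distribution function of $\nu_h$, and define
$$G_h=F_h-\tfrac12,\qquad M_h(y)=\tfrac12\,\mathbb E\big[\,|Y-y|\;\big|\;H=h\big].$$
Then $\partial_yM=G$, and (B1) gives $QM=r-\tfrac12(r^-+r^+)$.

On an edge, put $b(y)=\Delta M(y)$. For $\theta\in[0,1]$, let $\nu_\theta,F_\theta,G_\theta$ interpolate linearly between the two ends. Define
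$$\Pi_e=\int_0^1d\theta\int_0^\ell\big(b+d\,G_\theta\big)^2\,\nu_\theta\,dy\ \ge0 .$$
The squared factor vanishes to first order when $\nu_1$ is a small translate of $\nu_0$. The cubic polynomial that appears in the bulk term below is the one defining the third L-moment [12], a measure of skewness that is insensitive to heavy tails.

**Lemma 4** – $\sum_ec_e\Pi_e\le C\delta$.

**Proof** – Since $\partial_yb=\Delta G=\partial_\theta G_\theta$,
$$\partial_y\Big[G_\theta b^2+d\,b\,G_\theta^2+\tfrac13d^2G_\theta^3\Big]=(b+d\,G_\theta)^2\nu_\theta+\partial_\theta\Big[b\,G_\theta^2+\tfrac13d\,G_\theta^3\Big].$$
We have $(G_\theta,b)=(-\frac12,\frac d2)$ at $y=0$, and $(G_\theta,b)=(\frac12,-\frac d2)$ at $y=\ell$. The left side therefore integrates in $y$ to $d^2/12$. Integrating also in $\theta$, and using $d=-\int\Delta G\,dy$, we get
$$\Pi_e=-\int\Big[\Delta M\,\Delta(G^2)+\Delta m\,\Delta\big(\tfrac13G^3+\tfrac1{12}G\big)\Big]dy .$$
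Replace $G^2$ by $G^2-\frac1{12}$, which does not change its differences. Then (B2) and the formulas for $QM$ and $Qm$ give
$$\sum_ec_e\Pi_e=\int\Big\langle\big(G^2-\tfrac1{12}\big)\,r+q(G)\,r^-+q(-G)\,r^+\Big\rangle dy,\tag{B4}$$
where $q(G)=\frac13G^3-\frac12G^2+\frac1{12}G+\frac1{24}$.

The first term equals $-\frac13\varpi^{-1}\partial_y[G\,F(1-F)]$. After integration by parts, its integral is at most $C\int F(1-F)\,dy\le C\sqrt v$.

For the wall terms, $q(\frac12)=0$ implies $|q(G)|\le C(1-F)$ and $|q(-G)|\le CF$. Their integrals are thus at most $Cm$ and $C(\ell-m)$. Altogether,
$$\sum_ec_e\Pi_e\le C\big\langle\sqrt v+m\,r^-+(\ell-m)\,r^+\big\rangle\le C\delta,$$
by Cauchy–Schwarz and Lemma 2. ∎

### 5. Every finite jump produces dispersion

**Lemma 5** – *On every edge, $\Pi_e\ge c\,d^4/R^2$.*

**Proof** – Assume $d\ne0$. Write $\nu=\nu_{1/2}$, $F=F_{1/2}$, $\gamma=\Delta G$ and $\xi=b+d\,G_{1/2}$. Then $b+d\,G_\theta=\xi+(\theta-\frac12)\,d\,\gamma$, and $\nu_\theta\ge\nu/2$ for $\theta\in[\frac14,\frac34]$. Integrating over this range and applying Cauchy–Schwarz gives
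$$\int\big(|\xi|+|d|\,|\gamma|\big)\,\nu\,dy\le C\sqrt{\Pi_e}.\tag{B5}$$
Moreover $\xi'=\gamma+d\,\nu$ and $|\gamma'|\le2\nu$.

For $0<a\le1$, let $\chi=F(1-F)\,(1-|\gamma|/a)_+$. This function vanishes at both walls and satisfies $|\chi'|\le2\nu/a$. Testing the equation for $\xi'$ against it yields
$$d\int\chi\,\nu=-\int\chi'\xi-\int\chi\,\gamma .$$
Here $\int\chi\nu\ge\frac16-a^{-1}\int|\gamma|\nu$. Also $|\int\chi\gamma|\le a\int F(1-F)\le aR$, because $\nu$ has variance at most $R^2$. With (B5), this gives
$$\frac{|d|}6\le\frac{C\sqrt{\Pi_e}}a+aR .$$
Choose $a=|d|/(12R)$. ∎

### 6. Few states force long jumps

By Lemmas 3–5,
$$\sum_ec_e|d|^3\le\Big(\sum_ec_e\frac{d^4}{R^2}\Big)^{1/2}\Big(\sum_ec_e\,d^2R^2\Big)^{1/2}\le C\delta^{3/2}.$$

For the other half of (6), take $y\in[\ell/3,2\ell/3]$ different from every $m_h$. Say that an edge crosses $y$ if $y$ lies between its two means. By (B2) and Lemma 2,
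$$\sum_{e\text{ crossing }y}c_e|d|=\big\langle\mathbf 1_{m<y}\,Qm\big\rangle=1-\langle r^-\mathbf 1_{m>y}\rangle-\langle r^+\mathbf 1_{m<y}\rangle\ge1-C\delta^2 .$$
We may assume that this is at least $\frac12$, since otherwise $\delta\ge c$ and there is nothing to prove.

The means cut $[\ell/3,2\ell/3]$ into at most $N+1$ intervals, of lengths $l_i$. An edge crossing a point of the $i$th interval has $|d|\ge l_i$. Therefore
$$\sum_ec_e|d|^3\ge\int_{\ell/3}^{2\ell/3}\sum_{e\text{ crossing }y}c_e\,d^2\;dy\ge\frac12\sum_il_i^2\ge\frac{\ell^2}{18(N+1)} .$$
This proves (6). With Lemma 1, it gives the lower bound in (5).

## Appendix C: A birth–death chain with localized signed decoders

Fix an integer $n\ge1$, a number $0<\eta<\frac14$, and a real-analytic function near $0$ satisfying
$$\Phi(a)=4\sin^2(\sqrt a/2)+O(a^{n+1}).\tag{C1}$$
Constants may now depend on these choices. Set
$$s=\pi/N,\qquad x_h=(h-\tfrac12)s,\qquad K=\big\lfloor N^{\frac{2n}{2n+1}-\eta}\big\rfloor,\qquad\omega=N^\eta/K .$$

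**Lemma 6** – *For large $N$ there are an irreducible birth–death rate matrix $B$ on $\{1,\dots,N\}$, with $|B(h,h)|\le4/s^2$, and functions $\tilde r_h\in\mathrm{span}(\phi_0,\dots,\phi_K)$ such that*
$$B\tilde r=-s^{-2}\,\Phi(-s^2L)\,\tilde r .\tag{C2}$$
*For each fixed $j\ge0$ and large $N$, the function $f=(1+s^2L/24)^j\,\tilde r_h$ satisfies*
$$\int f\rho=1,\qquad\int|f|\rho\le CN^{\eta/2},\qquad|f(x)|\le\omega^2\ \text{ for }|x-x_h|>\omega .\tag{C3}$$

Reconstructing a tridiagonal matrix from spectral data is classical [13], and has been used to design spectrally matched grids [14]. We match eigenvalues and endpoint ratios, which are the data in Levinson's uniqueness argument [10]. This confines each decoder from both sides.

In the proof, $\lesssim$ hides a fixed power of $\log N$, and *negligible* means $O(N^{-p})$ for every $p$.

### 1. Nodes and weights

For $|z|\le2K$, define the odd analytic function $\zeta(z)\approx z$ by $4\sin^2(s\zeta/2)=\Phi(s^2z^2)$. Put $\gamma=s^{2n}K^{2n+1}\le CN^{-3\eta}$. By (C1) and Cauchy's estimates,
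$$|\partial_z^i(\zeta(z)-z)|\le C_i\,\gamma K^{-i}\qquad(|z|\le K+1).\tag{C4}$$

For $0\le k<N$, define
$$(\zeta_k,\ \varkappa_k,\ \beta_k)=\begin{cases}\big(\zeta(z_k),\ u_k(\pi)/u_k(0),\ \frac1{k+1}+\gamma\big),&k\le K,\\[2pt] \big(k,\ (-1)^k,\ 0\big),&k>K.\end{cases}$$
By Appendix A and (C4), we have $\zeta_0=0$, $|\zeta_k-k|\le C\beta_k$ and $\zeta_{k+1}-\zeta_k\ge c$. Also $\varkappa_k=(-1)^ke^{O(\beta_k)}$. With $\Theta=1+\gamma\sqrt K$, we have $\|\beta\|_2\le C\Theta$.

Let $\mu(\zeta)=4s^{-2}\sin^2(s\zeta/2)$, $\mu_k=\mu(\zeta_k)$ and $\chi(\mu)=\prod_k(\mu-\mu_k)$. We will use repeatedly that
$$\frac{\cos(x_h\zeta)}{\cos(s\zeta/2)}\ \text{ is a polynomial in }\mu(\zeta)\text{ of degree }h-1\text{ with leading sign }(-1)^{h-1}.\tag{C5}$$

Define positive weights by
$$a_k^{-2}=C_N\,|\varkappa_k|\cos^2(s\zeta_k/2)\,|\chi'(\mu_k)| .\tag{C6}$$
In the unperturbed case $\zeta_k=k$, $|\varkappa_k|=1$, one has $\chi(\mu(\zeta))\propto\sin(\pi\zeta)\tan(s\zeta/2)$. We can therefore fix $C_N$ so that in this case (C6) gives $\bar a_0=\sqrt{1/N}$ and $\bar a_k=\sqrt{2/N}$ for $k\ge1$. The matrix $\bar U_{hk}=\bar a_k\cos(kx_h)$ is the orthogonal discrete cosine transform.

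If $\min(j,k)\le K$, both $|\mu_k-\mu_j|$ and $|\mu(k)-\mu(j)|$ are comparable to $|k^2-j^2|$. Their ratio is then $\exp O\big((j\beta_j+k\beta_k)/|k^2-j^2|\big)$. If $\min(j,k)>K$, the ratio is $1$. Multiplying over $j\ne k$ gives
$$\Big|\log\frac{a_k}{\bar a_k}\Big|\le C\begin{cases}\frac{\log(k+2)}{k+1}+\gamma\log N,&k\le2K,\\[2pt] (K+\gamma K^2)/k^2,&k>2K.\end{cases}$$
Hence
$$a_k\asymp\sqrt s,\qquad\|a/\bar a-1\|_2\lesssim\Theta .\tag{C7}$$

### 2. The perturbed cosine matrix is well conditioned

Let $A_{hk}=a_k\cos(x_h\zeta_k)$, and write $A=\bar U(I+E)$. The identity $\sum_h\cos(tx_h)=\sin(\pi t)/(2\sin(st/2))$ gives
$$|E_{jk}|\le\frac{C\beta_k}{1+|j-k|}+\mathbf 1_{j=k}\,|a_k/\bar a_k-1| .$$
Thus $\|E\|\lesssim1$. Every vector $u$ with entries $O(\sqrt s)$ also satisfies
$$\|Eu\|+\|E^{\mathsf T}u\|\lesssim\sqrt s\,\Theta .\tag{C8}$$

We next show that $\|A^{-1}\|\lesssim1$. For $\alpha\in\mathbb R^N$, let $f(\zeta)=\sum_h\alpha_h\cos(x_h\zeta)$. Then
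$$\|\alpha\|^2=\sum_j\bar a_j^2f(j)^2,\qquad\|A^{\mathsf T}\alpha\|^2=\sum_ka_k^2f(\zeta_k)^2 .$$
By (C5) and Lagrange interpolation, $f(j)=\sum_k\Lambda_{jk}f(\zeta_k)$, where
$$\Lambda_{jk}=\frac{\cos(sj/2)}{\cos(s\zeta_k/2)}\;\frac{\prod_{i\ne k}(\mu(j)-\mu_i)}{\chi'(\mu_k)} .$$
For $j>K$ this equals $\mathbf 1_{j=k}$. For $j\le K$ and $i\ne j$, we have
$$|\mu(j)-\mu_i|\le|\mu_j-\mu_i|\Big(1+\frac{Cj\beta_j}{|j^2-i^2|}\Big),$$
and the product of the last factors over $i$ is bounded. By (C6) and (C7), the numbers $\cos^2(s\zeta_k/2)|\chi'(\mu_k)|$ are all comparable. It follows that $|\Lambda_{jj}|\le C$, and that $|\Lambda_{jk}|\le Cj\beta_j/|j^2-k^2|\le C/|j-k|$ for $k\ne j$. Hence $\|\Lambda\|\lesssim1$, which proves the claim.

### 3. The chain

Apply Gram–Schmidt to the rows $A_h$ of $A$. This gives an orthogonal matrix $U=SA$, where $S$ is lower triangular with positive diagonal and $\|S\|\lesssim1$.

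The projection of $A_h$ on the span of the earlier rows has norm at most $\|A^{-1}\|\,\|(AA^{\mathsf T}-I)e_h\|$. Since $AA^{\mathsf T}-I=\bar U(E+E^{\mathsf T}+EE^{\mathsf T})\bar U^{\mathsf T}$, Eq. (C8) bounds this by $\lesssim\sqrt s\,\Theta$. It bounds $\|A_h-\bar U_h\|$ in the same way. As $\bar U_h$ is a unit vector,
$$\|U_h-\bar U_h\|\lesssim\sqrt s\,\Theta .\tag{C9}$$

By (C5), the matrix $J=U\,\mathrm{diag}(\mu_k)\,U^{\mathsf T}$ is tridiagonal with negative off-diagonal entries. Its spectrum lies in $[0,4/s^2]$, and its ground state $(U_{h0})_h$ is positive, with eigenvalue $0$. Therefore
$$B(h,h')=-J_{hh'}\,U_{h'0}/U_{h0}$$
is an irreducible birth–death rate matrix with $|B(h,h)|\le4/s^2$. Its stationary law is $U_{h0}^2$. Its eigenvectors are $U_{hk}/U_{h0}$, with eigenvalues $-\mu_k$.

The weights (C6) make $U$ triangular from the other wall as well. Let
$$A'_{ik}=\varkappa_kA_{N+1-i,\,k}=a_k\varkappa_k\cos\big((\pi-x_i)\zeta_k\big).$$
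The signs of $\varkappa_k$ and $\chi'(\mu_k)$ both alternate. By (C5) and (C6), it follows that $(AA'^{\mathsf T})_{hi}=\sum_kp(\mu_k)/\chi'(\mu_k)$ for a polynomial $p$ of degree $N-1+h-i$. Such a sum vanishes when $\deg p\le N-2$, that is, when $h<i$.

So $UA'^{\mathsf T}=SAA'^{\mathsf T}$ is lower triangular. Consequently $U=S'A'$, where $S'=(A'U^{\mathsf T})^{-1}$ is upper triangular and $\|S'\|\lesssim1$.

### 4. Localization from both walls

Let $g$ be smooth, even and supported in $[-K/2,K/2]$, with $g(0)=1$ and $|g^{(i)}|\le C_iK^{-i}$. Define
$$\Xi_h=\sum_kg(z_k)\,\frac{u_k(0)}{a_k}\,U_{hk}\,u_k,\qquad\bar\Xi_h=\sum_kg(z_k)\,u_k(x_h)\,u_k .$$
Only $k\le K$ contribute.

We use finite propagation speed for the wave equation, in the manner of Ref. [15]. If $f$ is an even Schwartz function whose Fourier transform is supported in $[-t,t]$, then $\sum_kf(z_k)u_k(x')u_k(x)=0$ for $|x-x'|>t$.

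Take $f(z)=g(z)\cos(l\zeta(z))$ with $0\le l\le\pi$. By (C4), $\hat f$ is a sum of two rapidly decreasing bumps of width $1/K$ centered at $\pm l$. Split $\hat f$ with a smooth even cutoff lying between $l+\omega/2$ and $l+\omega$. Since $K\omega=N^\eta$, the outer part corresponds to a function bounded by a negligible multiple of $(1+z^2)^{-1}$. With (A1), we conclude that
$$\sum_kg(z_k)\cos(l\zeta_k)\,u_k(x')u_k(x)\quad\text{is negligible for }|x-x'|>l+\omega .\tag{C10}$$

Now insert $U=SA$ and $U=S'A'$ into $\Xi_h$, and use $\varkappa_ku_k(0)=u_k(\pi)$:
$$\begin{aligned}\Xi_h(x)&=\sum_{i\le h}S_{hi}\sum_kg(z_k)\cos(x_i\zeta_k)\,u_k(0)\,u_k(x)\\&=\sum_{i\ge h}S'_{hi}\sum_kg(z_k)\cos\big((\pi-x_i)\zeta_k\big)\,u_k(\pi)\,u_k(x).\end{aligned}$$
By (C10), the first line is negligible for $x>x_h+\omega$, and the second for $x<x_h-\omega$. Taking $l=0$ shows that $\bar\Xi_h$ is negligible on the same set.

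### 5. Normalization

Comparing coefficients with (A1), (C7) and (C9) gives $\|\Xi_h-\bar\Xi_h\|_{L^2}\lesssim\Theta$. By localization,
$$\|\Xi_h-\bar\Xi_h\|_{L^1}\lesssim\Theta\sqrt\omega=\sqrt\omega+\gamma N^{\eta/2},$$
which decays as a power of $N$. Since $\int\bar\Xi_hu_0=u_0(x_h)$, we obtain
$$Z_h:=\int\Xi_hu_0=\frac{u_0(0)}{a_0}\,U_{h0}\ge c .$$
Localization and $\|\Xi_h\|_{L^2}\le C\sqrt K$ also give $\|\Xi_h\|_{L^1}\le CN^{\eta/2}$.

Set $\tilde r_h=\Xi_h/(Z_hu_0)$. Then (C3) holds for $j=0$. The coefficient of $\phi_k$ in $\tilde r_h$ is a multiple of $U_{hk}/U_{h0}$, and $\mu_k=s^{-2}\Phi(s^2\lambda_k)$ for $k\le K$. This proves (C2).

Finally, applying $(1+s^2L/24)^j$ replaces $g(z)$ by $(1-s^2z^2/24)^jg(z)$, which has the same properties. This proves (C3) for each fixed $j$. ∎

## Appendix D: Restoring positivity

**Lemma 7** – *Let $Q$ be a rate matrix with a positive stationary law $w$. Let $\tilde r_h$ be finite combinations of eigenfunctions with*
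$$Q\tilde r=L\tilde r,\qquad\int\tilde r_h\rho=1,\qquad\int|\tilde r_h|\rho\le M .$$
*Suppose that $|\tilde r_h|\le\omega^2$ outside the $\omega$-neighborhood of a point $x_h$. Then some encoder satisfies (2) with the same $Q$ and $w$, and has $D\le CM^2\omega^2$.*

**Proof** – Let $\theta=c_0/(M\omega)$, with $c_0$ a small constant. We may assume $\theta\ge1$, since otherwise the trivial encoder suffices.

Let $\mathcal G=(1-L/\theta^2)^{-1}$, which has a positive Markov kernel $\mathcal G(x,x')$ relative to $\rho$. On either side of $x$, the logarithmic derivative $\psi=\partial_{x'}\log\mathcal G$ solves $\psi'=\theta^2+V'\psi-\psi^2$ and vanishes at the wall. Hence $|\psi|\le\theta+\|V'\|_\infty$. For small $c_0$, this gives
$$\Big|\frac{\mathcal G(x,x')}{\mathcal G(x,x_h)}-1\Big|\le\frac1{4M}\qquad\text{for }|x'-x_h|\le\omega .$$

The part of $\tilde r_h$ within $\omega$ of $x_h$ has mass at least $\frac12$ and total variation at most $M$. Its image under $\mathcal G$ is therefore at least $\mathcal G(x,x_h)/4>0$. The rest of $\tilde r_h$ contributes at least $-\omega^2$. Thus
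$$r_h=\frac{\mathcal G\tilde r_h+\omega^2}{1+\omega^2}$$
is a positive probability density relative to $\rho$, and it satisfies (2). The averages $\langle r\rangle$ and $\langle\tilde r\rangle$ are annihilated by $L$, so both equal $1$. In particular, $p(h|x)=w_hr_h(x)$ is an encoder.

To bound its loss, let $\tilde Tf(h)=\int f\tilde r_h\rho$. The quantity $\tilde T(\phi_1^2)-(\tilde T\phi_1)^2$ is unchanged when $\phi_1(x_h)$ is subtracted from $\phi_1$, so it is $O(M^2\omega^2)$. Averaging over $h$ gives $\|\tilde T\phi_1\|^2=1+O(M^2\omega^2)$. Since
$$T\phi_1=(1+\omega^2)^{-1}(1+\lambda_1/\theta^2)^{-1}\,\tilde T\phi_1,$$
we get $\delta^2\le CM^2\omega^2$, and Lemma 1 applies. ∎

With the parameters of Lemma 6, this bound becomes
$$D\le C\,N^{-\frac{4n}{2n+1}+5\eta}.\tag{D1}$$
Take $n=1$ and $\Phi(a)=a$. Then (C2) reads $B\tilde r=L\tilde r$, and $B$ is reversible. Choosing $\eta$ small proves the upper bound in (5).

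## Appendix E: Irreversible models with a clock

We combine Erlang's method of stages with the familiar device of cancelling time-step errors against lattice errors.

**Lemma 8** – *For each $n\ge1$ there are an integer $m$, a polynomial probability generating function $\mathcal P$, and a function $\Phi$ satisfying (C1), such that near $a=0$*
$$\mathcal P\big(1-\Phi(a)/4\big)=(1-a/24)^m .\tag{E1}$$

**Proof** – Define $a(t)=4t-\frac23t^2+\cdots$ by $\cos^2(\sqrt a/2)=e^{-t}$. Then
$$(1-a(t)/24)^m=\exp\big[m\big(-t/6+t^2/72+O(t^3)\big)\big].$$
Read this as a formal Laplace transform. Its mean is $m/6$ and its variance is $m/36$. Each of its standardized moments converges to the Gaussian one as $m\to\infty$.

Let $\xi_0,\dots,\xi_n$ be the Gauss quadrature nodes for the standard normal law, and take the integers nearest to $(m+\sqrt m\,\xi_i)/6$. Solve the Vandermonde system for weights on these integers that reproduce the formal moments of orders $0,\dots,n$. In standardized variables the system converges to that of Gauss quadrature, whose weights are positive.

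For large $m$, we therefore obtain a probability law on the nonnegative integers whose generating function satisfies
$$\mathcal P(e^{-t})=(1-a(t)/24)^m+O(t^{n+1}).$$
Since $\mathcal P'(1)=m/6\ne0$, Eq. (E1) defines an analytic function $\Phi$, and this function satisfies (C1). ∎

Apply Lemma 6 with this $\Phi$. The matrix $W=I+s^2B/4$ is stochastic, and so is $\mathcal P(W)$. Define a chain $Q$ on pairs $(h,j)$ with $0\le j<m$, in which every state fires at rate $24/s^2$:

- for $j<m-1$, the state $(h,j)$ moves to $(h,j+1)$;
- the state $(h,m-1)$ moves to $(h',0)$ with probability $\mathcal P(W)_{hh'}$.

The law $U_{h0}^2/m$ is stationary for this chain.

Put $\tilde r_{h,j}=(1+s^2L/24)^j\,\tilde r_h$. Then
$$L\tilde r_{h,j}=\frac{24}{s^2}\big(\tilde r_{h,j+1}-\tilde r_{h,j}\big),\qquad\tilde r_{h,m}=\sum_{h'}\mathcal P(W)_{hh'}\,\tilde r_{h',0},$$
where the second identity follows from (C2) and (E1). Together they say that $Q\tilde r=L\tilde r$.

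By (C3) and Lemma 7, there is a model with $mN$ states that satisfies (S) and the bound (D1). Its time reversal satisfies (C). Since $m$ depends only on $n$, taking $n$ large and $\eta$ small proves the upper bound in (4).
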